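# Hiding the Rumor Source in an Unknown Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive diffusion conceals the author of a broadcast message, but its optimality guarantees are confined to regular trees and to a grid with global directions. Contact networks are finite, irregular and cyclic, and users know only their own contacts. We give a protocol, embedded diffusion, for this setting. On every network with a constant spectral gap and bounded average degree, it reaches all $n$ users in $O(\log n)$ rounds. At every time, a snapshot adversary who knows the whole network does at most a constant factor better than guessing a random infected user. A fully distributed version has detection probability $O(p+(\log n)/n)$ against a fraction $p$ of spies, whereas $p$ is unavoidable. We also prove that the expansion hypothesis cannot be dropped. On general bounded-degree networks of polylogarithmic diameter, fast protocols without a map must lose a power of the infection size $N$. Their best worst-case detection probability lies between $N^{-2/3}$ and $N^{-1/2}$, up to factors polylogarithmic in $n$.

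## I. Introduction

Removing the author's name from a message does not make it anonymous, because the set of recipients can reveal where it started [4]. Fanti, Kairouz, Oh, Ramchandran and Viswanath [1], continuing [2], proposed shaping this set deliberately. Their protocol, adaptive diffusion, spreads exponentially fast on a regular tree while keeping almost all recipients equally suspect.

The intended application is a distributed platform on a social network, and there the theory stops. On irregular trees, adaptive diffusion can lose a power of the infection size [1, Thm. III.7]. On the grid it needs global directions. For graphs that are both irregular and cyclic, the evidence in [1] is experimental. We ask when a source can be hidden by users who do not know the network.

**Adversaries.** The contact network $G=(V,E)$ is connected and has $n\ge2$ nodes. The source $v^*$ is uniform on $V$. The adversary knows $G$, the protocol and the starting time. We use the three models of [1].

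- A *snapshot* adversary sees the set $V_T$ of nodes infected by time $T$.
- A *spy-based* adversary sees all packets sent or received by spies, with headers and timestamps. Each node other than $v^*$ is a spy independently with probability $p$.
- A *spy+snapshot* adversary sees both.

We write $P_D$, or $P_D(T)$, for the success probability of the maximum likelihood (ML) estimator, which is optimal. Let $N_T=|V_T|$. Guessing uniformly in $V_T$ shows that every protocol has
$$P_D(T)\ \ge\ \mathbb E[1/N_T]\ \ge\ 1/\mathbb E N_T. \tag{1}$$

**Spreading models.** In each round, infected nodes may forward the message along any of their edges. The edges at a node are numbered by *ports*. The *explored network* consists of the infected nodes (named in order of infection), their degrees, and the edges used so far with their port numbers.

A protocol is *oblivious* if its decisions depend only on the explored network, random coins, and parameters fixed in advance, such as $n$. It can therefore learn about a node only by infecting it. As in [1, Protocol 1], infected nodes may exchange control messages instantaneously.

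We have the two goals of [1]: a spreading time within a constant factor of flooding, and *order-optimal obfuscation*, meaning that (1) is tight up to a constant at all times.

**Contributions.** Our main result, Theorem III.1, is an oblivious protocol that meets both goals on every bounded-degree expander. Its bounds apply to every connected graph and do not depend on the maximum degree. Theorems IV.1 and V.1 treat spies and repeated snapshots in the same generality.

Theorem III.2 shows that no oblivious protocol meets both goals on all cubic graphs, or comes within a subpolynomial factor of doing so. Theorem III.3 gives polynomial obfuscation on all bounded-degree graphs of small diameter.

On regular trees, [1] obtains the sharper value $(1+o(1))/N_T$, conditionally on $N_T$. We do not claim this. Our bound has a constant factor and, like the analysis of irregular trees in [1], is measured against the expected infection size.

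**Related work.** The spy models were analyzed on regular trees in [3]. Rácz and Richey [5] studied independent messages from one source, also on regular trees. Mödinger, Lorenz and Hauck [6] adapted the forwarding probabilities to peer-to-peer networks using a fitted distance distribution. Dandelion [7] precedes diffusion with a phase that follows a single path. Differential privacy of gossip was studied on complete graphs in [8], and for coalescing-branching walks on regular expanders in [9]. The guarantees in [7]–[9] concern spies. We know of no earlier oblivious protocol with order-optimal snapshot obfuscation on general expanders.

Our token rule is the Tree Protocol of [1], [3], run on a virtual tree. We embed that tree by a tree-indexed Markov chain [10], with a branching rate suggested by the transience criterion for branching random walks [10], [11]. The lower bound adapts the birthday and hidden-cut arguments of [12], [13] to a limit on rounds. Theorem III.3 combines the split Voronoi cells of Lenzen and Levi [14] with nested random centers as in [15].

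**Organization.** Section II describes the protocol. Sections III–V give the results for the three adversaries, Section VI lists open questions, and Section VII contains the proofs. Throughout, $\log$ is base 2, and $c,C$ are positive absolute constants that may change from line to line.

## II. Embedded diffusion

Let $d_v$ be the degree of $v$, and $\bar d$ the average degree. Loops and parallel edges are allowed if $\bar d\le n$. The lazy random walk stays put with probability $1/2$ and otherwise follows a uniformly random port. Let $\gamma$ be its spectral gap.

The protocol is given $n$, an integer $L\ge2/\gamma$, and a lower bound $\delta\ge1$ on the degrees. One may always take $\delta=1$. Put
$$\kappa=\bar d/\delta,\qquad \omega_v=\delta/d_v,\qquad K=\lfloor\log n\rfloor,\qquad H=K+\lceil\log(K+1)\rceil .$$

The message is carried by tokens, each with a direction and a level. In one *move*, every token takes an independent lazy step. A token *lands* after $L$ steps. Tokens never merge, and they may revisit infected nodes.

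> **Protocol 1 (Embedded diffusion).**
> 1. The source gives itself one *mark* and creates a token $(\uparrow,1)$.
> 2. On landing, $(\uparrow,k)$ is replaced by $(\downarrow,k-1)$ and, if $k<H$, also by $(\uparrow,k+1)$.
> 3. On landing, $(\downarrow,k)$ is replaced by two tokens $(\downarrow,k-1)$ if $k\ge1$. If $k=0$, it disappears and leaves a mark at that node.
> 4. All tokens are gone after $2LH$ moves. At a fixed time $T_{\rm end}$, the node where $(\uparrow,H)$ landed starts a flood. Every node relays the flood once to all its neighbors, even if it was already infected.

It remains to say when the moves happen.

**Free-running version.** One move is made in every round, and $T_{\rm end}=2LH$. No control messages are needed.

We will see that the posterior of a node is governed by its number of marks, weighted by $\omega_v$. This weight is typically bounded. However, the ML estimator picks the largest weight, which may be logarithmic in the infection size. The second version removes this loss by letting a heavily marked source spread further.

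**Paced version.** Time is divided into *slots* of $2L$ rounds. In each slot the protocol either makes $2L$ moves or pauses. After $2Lk$ moves it is at *level* $k$. The source's *load* $\lambda_k$ is then $\omega_{v^*}$ times its number of marks. Call level $k$ *$b$-safe* if
$$k\ge b\qquad\text{and}\qquad \lambda_k\le2^{(k-b)/2}.$$

Slots are grouped into phases. For $1\le b\le K$, phase $b$ has
$$s_b=\Big\lceil 4\log\frac{2(K+1)}{K+1-b}\Big\rceil$$
slots. The protocol pauses in such a slot exactly when its current level is $b$-safe or equals $H$. Phase $K+1$ has $H-K$ slots, in which the protocol pauses only at level $H$.

Let $T_b$ be the time at which phase $b$ ends, with $T_0=0$, and set $T_{\rm end}=T_{K+1}$. By induction, the level at time $T_b$ is at least $b$ for $b\le K$. Hence the level at time $T_{\rm end}$ is $H$. The only control message is one bit per slot, sent by the source through the infected nodes.

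## III. Snapshot-based adversarial model

### A. Main Result (Snapshot Model)

**Theorem III.1.** *On every connected graph, paced embedded diffusion has the following properties.*

*(a) All nodes are infected by time $26L\log n$.*

*(b) For $1\le m\le n$, the expected time to infect $m$ nodes is at most $CL\log(2\kappa m)$.*

*(c) At every time $T\ge0$,*
$$\frac1{\mathbb EN_T}\ \le\ P_D(T)\ \le\ \frac{C\kappa L}{\mathbb EN_T}.$$

(Proof in Section VII-B.)

On a bounded-degree graph, flooding needs $\Omega(\log m)$ rounds to reach $m$ nodes. Speed and obfuscation are therefore both order-optimal on every bounded-degree expander.

This covers, with high probability, random graphs with prescribed bounded degrees that are all at least three [16]. These are the finite counterparts of the Galton–Watson trees on which adaptive diffusion loses a polynomial factor. Since $\kappa\le\bar d$, hubs cause no difficulty. For example, preferential attachment graphs with a fixed number of at least two edges per new node have constant conductance with high probability [17], so $\kappa L$ can be taken constant there too.

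### B. General Graphs

A small diameter is enough to make flooding fast. It is not enough to hide the source.

**Theorem III.2.** *For infinitely many $n$, the following holds. For every oblivious protocol and every $T\ge1$, there is a port-numbered cubic graph with $n$ nodes and diameter at most $C\log^2n$ on which either*

*(a) $\mathbb EN_T<n/2$, or*

*(b) at some time $t\le T$, both $\mathbb EN_t\ge c\sqrt n/T$ and $P_D(t)\ge c\,n^{-1/3}$.*

(Proof in Section VII-C.)

In case (b), $P_D(t)\,\mathbb EN_t\ge c\,n^{1/6}/T$ and $P_D(t)\ge c\,(T\,\mathbb EN_t)^{-2/3}$. Thus an oblivious protocol with order-optimal obfuscation on all these graphs needs $\Omega(n^{1/6})$ rounds, although flooding needs $O(\log^2n)$.

An elementary baseline shows that this loss is caused by obliviousness. Given a map of a cubic graph of diameter $D$, split a breadth-first spanning tree recursively, cutting each $m$-node piece at an edge that leaves at least $(m-1)/3$ nodes on each side. In stage $j$, which lasts $2D$ rounds, infect the largest piece of size at most $2^j$ that contains the source. For $2^j<n$, these pieces partition $V$ and have at least $2^j/3$ nodes. This gives $P_D\le6/\mathbb EN_T$ and finishes in $O(D\log n)$ rounds.

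Without a map or expansion, a polynomial guarantee survives.

**Theorem III.3.** *Given $n$, $\Delta$ and $D$, there is an oblivious protocol with the following properties on every $n$-node graph of maximum degree at most $\Delta$ and diameter at most $D$.*

*(a) All nodes are infected by time $C(D\log n)^3$.*

*(b) At every time $T$, $\;P_D(T)\le C\Delta^2D(\log n)^{5/2}\big/\sqrt{\mathbb EN_T}$.*

(Proof in Section VII-D.)

## IV. Spy-based adversarial model

The pattern of pauses depends on the source, so against spies we use the free-running version. No protocol has $P_D<p$ in this model [1, Prop. IV.1].

**Theorem IV.1.** *Let $p\le1/2$, and let the spies observe the entire execution. On every connected graph, free-running embedded diffusion satisfies*
$$P_D\ \le\ 16\kappa Lp+C\kappa\,\frac{\log n}{n}.$$

(Proof in Section VII-E.)

The protocol does not depend on $p$. When $\kappa L$ is bounded, it is order-optimal simultaneously for all $p\ge(\log n)/n$. By comparison, the exact formula for adaptive diffusion on a tree of fixed degree [1, Thm. IV.3] is of order $p\log(1/p)$ as $p\to0$.

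## V. Spy+snapshot adversarial model

We strengthen this adversary by also showing it every packet sent anywhere in the network after the snapshot.

**Theorem V.1.** *Let $0\le p\le1/2$. Suppose the adversary sees the spies' observations, the snapshot $V_T$, and all packets sent after time $T$. On every connected graph, free-running embedded diffusion satisfies*
$$P_D\ \le\ C\kappa L\left(\frac{\log(2\,\mathbb EN_T)}{\mathbb EN_T}+p\log^2\frac1p\right),$$
*where the last term is zero if $p=0$.*

(Proof in Section VII-E.)

The case $p=0$ extends the multiple-snapshot bound of [1, Prop. III.3] from regular trees to all expanders of bounded average degree, with the same logarithm.

## VI. Future directions

Theorems III.2 and III.3 leave the optimal exponent on general small-diameter networks between $1/2$ and $2/3$. We also do not know whether Theorem III.1 can be achieved without instantaneous control messages, or with a constant tending to one. Finally, our results concern one message. They do not address the attack by independent repeated messages in [5].

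## VII. Proofs

### A. The posterior and the loads

Let $W$ be the transition matrix of the lazy walk, and put $Q=W^L$. The stationary law is $\pi(v)=d_v/(n\bar d)$, so $\omega_v\pi(v)=1/(\kappa n)$. We use the standard bound [18, Sec. 12.2]
$$|W^t(u,v)-\pi(v)|\le\sqrt{\pi(v)/\pi(u)}\,(1-\gamma)^t .$$
Since $(1-\gamma)^L\le1/4$, it gives
$$\omega_vQ^i(u,v)\le \frac1n+4^{-i}. \tag{2}$$
It also gives $Q^{K+1}(u,v)>0$, because $4^{-K-1}<n^{-2}\le\min\pi$. Hence the diameter of $G$ is at most $L(K+1)$.

**The virtual tree.** Let $\mathcal T$ be the complete binary tree of height $H$, with every edge subdivided into $L$ edges. A *$k$-block* $B$ is the set of $2^k$ leaves below a vertex of height $k$ in the unsubdivided tree. That vertex is the *top* of $B$. Let $\mathcal T_B$ be the subtree of $\mathcal T$ consisting of the top and its descendants. Write $B_k(x)$ for the $k$-block containing the leaf $x$.

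Choose a uniform leaf $X$, independently of the protocol, to represent the source. The tokens then trace the edges of $\mathcal T$ away from $X$. Their positions define a map $\phi:\mathcal T\to V$ with $\phi(X)=v^*$, and the marks are the images of leaves. After $s$ moves, and before the flood, the infected set is the image of the ball of radius $s$ about $X$.

Let $x$ lie in a $k$-block $B$. All of $\mathcal T_B$ is within distance $2Lk$ of $x$. Every path from $x$ that leaves $\mathcal T_B$ passes through the top after exactly $Lk$ steps. This has two consequences.

- **(F1)** For $s\ge2Lk$, the ball of radius $s$ about $x$ is the same for all $x\in B$. So are the move number, direction and header of the token crossing any edge outside $\mathcal T_B$.
- **(F2)** The ball of radius $2Lk$ about $x$ lies within distance $Lk$ of the top, so it has at most $3L2^k$ vertices.

Let $\Pi$ be the law of the $\mathcal T$-indexed lazy walk started from $\pi$. By reversibility, $\Pi$ does not depend on the vertex of $\mathcal T$ at which the walk is started. For a set $A$ of leaves, define its load at $v$ by
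$$\ell_A(v)=\omega_v\,\big|\{x\in A:\phi(x)=v\}\big| .$$
In particular, $\lambda_k=\ell_{B_k(X)}(v^*)$.

**Lemma VII.1.** *The joint law of $X$ and $\phi$ is*
$$\mathbb P(X=x,\phi)=\kappa\,2^{-H}\,\omega_{\phi(x)}\,\Pi(\phi). \tag{3}$$
*Suppose the observation is determined by $\phi$ and a label $Z=Z(\phi,X)$. With $A_z=\{x:Z(\phi,x)=z\}$,*
$$P_D\le\kappa\,2^{-H}\sum_z\mathbb E_\Pi\max_v\ell_{A_z}(v). \tag{4}$$

*Proof.* Given $X=x$, the map $\phi$ has the same transitions as under $\Pi$, but $\phi(x)$ is uniform. Its density with respect to $\Pi$ is therefore $1/(n\pi(\phi(x)))=\kappa\omega_{\phi(x)}$. This proves (3). The right side of (4) is the optimal success probability of an adversary who is told $(\phi,Z)$. ∎

For a $k$-block $B$ and $0\le j\le k$, put
$$Y_{j,B}(v)=\sum_{j\text{-blocks }A\subseteq B}\min\{1,\ell_A(v)\},\qquad R_{j,k}=\mathbb E_\Pi\max_vY_{j,B}(v).$$
Since $\omega_v\le1$, we have $Y_{0,B}=\ell_B$.

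**Lemma VII.2.**

*(a) For $0\le j\le k\le K$, $\;R_{j,k}\le\dfrac{5(k+1)}{\min\{j,K-k\}+1}$.*

*(b) For $0\le k\le H$, $\;R_{0,k}\le12(k+1)$.*

*(c) For $0\le k\le K$, $\;\mathbb E\lambda_k^4\le C$.*

*Proof.* (a) Put $h=\min\{j,K-k\}$, $\beta=2^{h-2}$ and $\theta=\ln(1+\beta)$. Fix $v$. For an $i$-block $B'$ with $j\le i\le k$, define
$$f_i(u)=\mathbb E_\Pi\big[e^{\theta Y_{j,B'}(v)}-1\ \big|\ \text{the top of }B'\text{ is at }u\big],\qquad g_i(u)=2^i\omega_vQ^i(u,v).$$
Thus $g_i(u)$ is the conditional mean of $\ell_{B'}(v)$, and $g_{i+1}=2Qg_i$. By (2),
$$\|g_i\|_\infty\le2^{i-K}+2^{-i},\qquad\text{so}\qquad\sum_{i=j+1}^k\|g_i\|_\infty\le3\cdot2^{-h}.$$

Convexity gives $e^{\theta y}-1\le\beta y$ on $[0,1]$, and hence $f_j\le\beta g_j$. The two halves of a block are independent given the position of its top, so
$$f_{i+1}=(1+Qf_i)^2-1=2Qf_i\,\big(1+\tfrac12Qf_i\big).$$
If $f_i\le c_i\beta g_i$ with $c_i\le2$, it follows that $f_{i+1}\le c_{i+1}\beta g_{i+1}$, where
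$$c_{i+1}=c_i\big(1+\tfrac12\beta\|g_{i+1}\|_\infty\big).$$
Starting from $c_j=1$, these constants stay below $\exp(\frac32\beta2^{-h})=e^{3/8}<2$. Therefore $f_k\le2\beta g_k$. Averaging over $u\sim\pi$ and summing over $v$ gives
$$\mathbb E_\Pi\sum_v\big(e^{\theta Y_{j,B}(v)}-1\big)\le\beta\,2^{k+1}/\kappa. \tag{5}$$

By Jensen's inequality and $\kappa\ge1$, we get $e^{\theta R_{j,k}}\le(1+\beta)2^{k+1}$. Hence $R_{j,k}\le1+(k+1)/\log(1+\beta)$. Part (a) follows from $\log(1+2^{h-2})\ge(h+1)/4$ and $h\le k$.

(b) For $k\le K$, use (a). For $k>K$, the block consists of $2^{k-K}\le2(K+1)$ blocks of level $K$. These are independent given the positions of their tops. Take $j=0$, so that $\beta=1/4$. The bound above gives $1+f_K\le2$, and so
$$\mathbb E_\Pi\sum_ve^{\theta\ell_B(v)}\le n\,2^{2(K+1)}\le2^{3(K+1)}.$$
Jensen's inequality gives $R_{0,k}\le3(K+1)/\log(5/4)\le12(k+1)$.

(c) By (3), $\mathbb E\lambda_k^4=\kappa2^{-k}\,\mathbb E_\Pi\sum_v\ell_B(v)^5$. Apply (5) with $j=0$, together with $y^5\le120\,\theta^{-5}(e^{\theta y}-1)$. ∎

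### B. Proof of Theorem III.1

**Duration.** The numbers $\log\frac{K+1}{K+1-i}$ increase with $i$. Their average over $1\le i\le K$ is at most $\log e$, because $(K+1)^K/K!\le e^K$. Consequently, for $b\le K$,
$$\sum_{i\le b}s_i\le(5+4\log e)\,b\le11b,\qquad T_b\le22Lb.$$
Phase $K+1$ and the flood each take at most $2LK$ rounds. This proves (a).

Now fix $1\le b\le K+1$ and $T_{b-1}<T\le T_b$. We show that
$$\mathbb EN_T\le CL2^b\qquad\text{and}\qquad P_D(T)\le C\kappa2^{-b}. \tag{6}$$

**Number of infected nodes.** For $b=K+1$, use $n<2^{K+1}$. For $b\le K$, let $\tau$ be the least $b$-safe level in $[b,K]$, or $K+1$ if there is none.

A $b$-safe level is $a$-safe for every $a\le b$. So if $\tau\le K$, the protocol does not pass level $\tau$ by time $T_b$. By (F2), $N_T\le3L2^\tau$. This bound also holds if $\tau=K+1$.

For $b\le k\le K$, Lemma VII.2(c) gives
$$\mathbb P(\tau>k)\le\mathbb P\big(\lambda_k>2^{(k-b)/2}\big)\le C\,4^{-(k-b)}.$$
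Hence $\mathbb E2^\tau=2^b+\sum_{k=b}^K2^k\,\mathbb P(\tau>k)\le C2^b$.

**Probability of detection.** Let $s$ be the number of moves made by time $T$, and put $k=\lfloor s/(2L)\rfloor$. Both are functions of $(\phi,X)$. By (F1), the snapshot is determined by $\phi$, $s$ and $B_k(X)$. Set
$$k^*=\min\big\{H,\ b+\lceil\log(b+1)\rceil\big\}.$$
We apply (4) with two kinds of label.

*Runs with $k\ge k^*$.* Use the label $(s,B_k(X))$. For each $k$ there are at most two possible values of $s$, and there are $2^{H-k}$ blocks. By Lemma VII.2(b), these labels contribute at most
$$24\kappa\sum_{k\ge k^*}(k+1)2^{-k}\le C\kappa\,(k^*+1)2^{-k^*}\le C\kappa2^{-b}.$$

Every run has $k\ge b-1$, so using this label for all runs would give $P_D(T)\le C\kappa b2^{-b}$. We may therefore assume that $b$ exceeds a large absolute constant.

*Runs with $k<k^*$.* Consider the last paused slot that began before time $T$. Let $a$ be its phase and $j$ its level, with $a=j=0$ if there was no such slot. Since $j<H$,
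$$j\ge a\qquad\text{and}\qquad\lambda_j\le2^{(j-a)/2}.$$
A pause lasts until the end of its phase, so $s=2Lj+\max\{0,T-T_a\}$. Thus $(a,j)$ determines $s$ and $k$. Use the label $(a,j,B_k(X))$.

Every leaf at $v$ with label $(a,j,B)$ lies in a $j$-block $A\subseteq B$ with $\ell_A(v)\le2^{(j-a)/2}$. The load of these leaves is therefore at most $2^{(j-a)/2}Y_{j,B}(v)$. After summing over $B$, the pair $(a,j)$ contributes at most
$$\kappa\,2^{-k}\,2^{(j-a)/2}R_{j,k}=\kappa\,2^{-a}\,2^{-(j-a)/2}\cdot2^{j-k}R_{j,k}. \tag{7}$$

We claim that every pair that can occur satisfies
$$2^{j-k}R_{j,k}\le320\cdot16^{-(b-a)}. \tag{8}$$
For $a\ge b-1$, this follows from $R_{j,k}\le2^{k-j}$.

Suppose $a\le b-2$, and put $\rho=(K+1)/(K+2-b)\ge1$. The protocol moved throughout phases $a+1,\dots,b-1$, so
$$k-j\ge4(b-a-1)+4\log\rho. \tag{9}$$
On the other hand, $j\ge a$ and $k<b+\log(b+1)$. Therefore
$$3(b-a)-4+4\log\rho<\log(b+1).$$
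It follows that $b-a=O(\log b)$ and $\rho\le(b+1)^{1/4}$. The latter bound gives
$$K+2-b=(K+1)/\rho\ge b/(b+1)^{1/4}.$$
For large $b$, we conclude that
$$j\ge\frac b2,\qquad k+1\le2b,\qquad K-k\ge\frac{K+2-b}2=\frac{K+1}{2\rho}.$$
In particular $k\le K$, and Lemma VII.2(a) gives $R_{j,k}\le5\max\{4,2\rho\}\le20\rho$. Together with (9), this proves (8).

Summing (7) over $j\ge a$ and $a\le b$ gives at most
$$C\kappa\sum_{a\le b}2^{-a}16^{-(b-a)}\le C\kappa2^{-b}.$$
This completes the proof of (6).

**Conclusion.** Equation (6) gives (c) for $0<T\le T_{\rm end}$, and the case $T=0$ is trivial. After $T_{\rm end}$, the snapshot is determined by $\phi$. Then $P_D\le\kappa2^{-H}R_{0,H}\le C\kappa/n$, while $N_T\le n$. This proves (c).

For (b), equations (1) and (6) give
$$\mathbb P(N_{T_b}<m)\le m\,P_D(T_b)\le C\kappa m2^{-b}.$$
With (a), the time to infect $m$ nodes exceeds $26Lb$ with probability at most $C\kappa m2^{-b}$, for every $b\ge1$. Summing this tail proves (b). ∎

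### C. Proof of Theorem III.2

We hide half of the nodes in small pockets. A message that starts in a pocket must explore it substantially in order to escape. A fast oblivious protocol cannot find other pockets in which to imitate this.

**Random cubic graphs.** On an even number $m$ of nodes, take three independent uniform perfect matchings, colored $1,2,3$. The colors serve as ports. For large $m$, the graph is simple with probability bounded away from zero [20], and it is an expander with probability tending to one [19]. Let $\mathcal M_m$ be its law conditioned on being simple with diameter at most $C\log m$. The conditioning event has probability at least $c$.

Consider a fixed rooted tree with $s$ vertices, properly edge-colored by $1,2,3$. Send its root to a node chosen independently of the graph, and extend the map by following colors. Under $\mathcal M_m$,
$$\mathbb P(\text{the map is not injective})\le Cs^2/m. \tag{10}$$
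To see this, assume $s\le m/2$ and reveal the unconditioned matchings along the tree. Until the first repetition, each step reveals a new edge, and that edge hits a used node with probability at most $s/(m-s)$. Conditioning costs a constant factor.

**The network.** Let $q$ be a large power of 4. Independently draw a *core* from $\mathcal M_{q^3}$ and $q^2$ *pockets* from $\mathcal M_q$.

In pocket $i$, choose a uniform node $y_i$, and let $y_i'$ be its color-1 neighbor. In the core, choose nodes $z_1,\dots,z_{q^2}$ uniformly, subject to their color-1 edges $z_iz_i'$ being distinct. Now *switch*: replace $y_iy_i'$ and $z_iz_i'$ by color-1 edges $y_iz_i$ and $y_i'z_i'$. The result $G$ is cubic, with $n=2q^3$ nodes.

Before switching, $y_iy_i'$ lies on a cycle with alternating colors 1 and 2, so it is not a bridge. In a graph of diameter $D$, any such edge lies on a cycle of length at most $2D+2$. Each deleted edge can thus be replaced by a path of length $O(\log q)$ in $G$. Hence $G$ has diameter $O(\log^2n)$.

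Put $N=\varepsilon q^{3/2}/T$, where $\varepsilon>0$ is a small absolute constant. If $N<8$, then (b) holds with $t=0$. Assume $N\ge8$.

**Lemma VII.3.** *Condition on the source lying in pocket 1. With probability at least $3/4$, pocket 1 has strictly more infected nodes than any other pocket at every time $t\le T$ with $N_t\le N$.*

*Proof.* We compare the run on $G$ with two other runs that use the same source and coins. Where the protocol is undefined, extend it arbitrarily.

*Step 1: leaving pocket 1.* Run the protocol on the unswitched pocket 1 alone. Stop after the first round, if any, in which the number of infected nodes exceeds $\sqrt q$. At most $4\sqrt q$ nodes are infected, and this run is independent of $y_1$.

With probability at least $1-8/\sqrt q$, it avoids both $y_1$ and $y_1'$. In that case, the run on $G$ cannot leave pocket 1 until it has infected more than $\sqrt q$ nodes there.

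*Step 2: the other pockets.* Keep pocket 1 and its two outgoing edges, but replace the rest of $G$ by two infinite properly colored trees, so that all degrees are three. Run the protocol on this graph. Stop at time $T$, or after the first round with more than $N$ infected nodes, whichever comes first.

Let $S$ consist of the infected tree vertices and the two tree roots. Join the roots by a color-1 edge. Then $S$ is a tree with at most $4N+2$ vertices. It is independent of the core, the $z_i$ and the other pockets. For a non-root vertex $x$, let $e_x$ be the edge to its parent, and let $S_x$ consist of $x$ and its descendants. Every vertex has depth at most $T$, so
$$\sum_x|S_x|\le4NT.$$

Map $S$ into the unswitched core by following colors, with the roots sent to $z_1$ and $z_1'$. By (10), this map is injective except with probability $CN^2/q^3\le C\varepsilon^2$.

Condition on $S$, the core and $z_1$, and suppose the map is injective. The image of each $e_x$ is one of the edges $z_iz_i'$, $i\ge2$, with probability at most $2/q$. In that case the corresponding port in $G$ leads to $y_i$ or $y_i'$, which is a uniform node of pocket $i$. Send $x$ to that node, and map $S_x$ together with $e_x$ into the unswitched pocket.

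Call $x$ *bad* if this last map is not injective or if $|S_x|>\sqrt q$. By (10), this has conditional probability at most $C|S_x|/\sqrt q$. The probability that some vertex is bad is therefore at most
$$\sum_x\frac2q\cdot\frac{C|S_x|}{\sqrt q}\le\frac{CNT}{q^{3/2}}=C\varepsilon .$$

Suppose no vertex is bad, and follow colors in $G$ down from the two roots. Each path agrees with the core map until its first switched edge $e_x$. The subtree $S_x$ then maps injectively into a pocket. It stays there, since injectivity prevents it from using the deleted pocket edge again. Distinct first switched edges lead to distinct pockets, and none leads to pocket 1, because the core map is injective.

Thus the vertices of $S$ map injectively into $G$. By induction on rounds, the two runs have the same explored network up to the stopping time. Until then, every pocket other than pocket 1 has at most $\sqrt q$ infected nodes.

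Steps 1 and 2 prove the lemma for small $\varepsilon$ and large $q$. ∎

The source lies in a pocket with probability $1/2$, and the pockets are exchangeable. We can therefore fix a graph $G$ on which, with probability at least $3/8$, the source lies in a pocket and the conclusion of the lemma holds for that pocket.

Suppose $\mathbb EN_T\ge n/2$ on this graph. Let $t<T$ be the last time with $\mathbb EN_t\le N/8$. Since $N_{t+1}\le4N_t$, we have $\mathbb EN_t\ge N/32\ge c\sqrt n/T$. Markov's inequality gives $\mathbb P(N_t>N)\le1/8$.

An adversary who guesses uniformly in the most infected pocket therefore succeeds with probability at least $1/(4q)\ge c\,n^{-1/3}$. ∎

### D. Proof of Theorem III.3

We may assume that $n$ is large, since otherwise flooding suffices. Put $J=\lceil\frac12\log n\rceil$. Each node draws an independent uniform value in $[0,1]$ when first infected. For the analysis, draw all the values in advance and reveal them to the adversary.

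Let $U_j$ be the set of nodes with value at most $2^{-j}$, and put $M_j=\lceil2^{j+2}\ln n\rceil$. Except with probability $n^{-2}$, for every $u$ and every $j\le J$, the $M_j$ nodes nearest to $u$ include a node of $U_j$. We work on this event. Its complement adds at most $n^{-2}$ to $P_D$ and $1/n$ to $\mathbb EN_T$.

A *$j$-probe* from $u$ infects growing balls about $u$ until one meets $U_j$. It takes at most $D$ rounds and infects at most $(\Delta+1)M_j$ nodes. If a probe finds nothing, the protocol waits for its final flood.

**The forest.** Define a forest $\mathcal F_j$ on $V\times\{0,\dots,j\}$ as follows.

- If $u\notin U_i$, the parent of $(u,i)$ is $(u',i)$, where $u'$ is the first neighbor of $u$, in port order, that is closer to $U_i$.
- If $u\in U_i$ and $i<j$, the parent of $(u,i)$ is $(u,i+1)$.
- The elements $(u,j)$ with $u\in U_j$ are the roots.

Count an element among its own ancestors and descendants. Each element has at most $h=(D+1)(J+1)$ ancestors and at most $\Delta+1$ children.

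To *expand* $(u,i)$, run $i$-probes from $u$ and from all its neighbors. This takes $D+1$ rounds and reveals the parent and children of $(u,i)$.

**The protocol.** Start with $z=(v^*,0)$, which has no children. In stage $j=1,\dots,J$, repeat the following while $z$ is not a root of $\mathcal F_j$.

Expand the descendants of the parent of $z$ in the breadth-first order given by the ports, one layer in parallel at a time, up to a limit of $2^j+1$ elements. If there are at most $2^j$ descendants, replace $z$ by its parent. Otherwise, wait until the stage ends.

Each stage is allotted $h^2(D+1)$ rounds. After stage $J$, all infected nodes flood. This proves (a).

**Probability of detection.** Let $z_j$ be the value of $z$ after stage $j$. We claim that $z_j$ and the node values determine the infected set from then on. This is clear if $z_j=(v^*,0)$.

Otherwise, all descendants of $z_j$ were expanded when $z$ became $z_j$, and they include everything expanded earlier. The only further elements expanded are the first $2^j+1$ descendants of the parent of $z_j$, if it has one in $\mathcal F_j$. Later stages depend only on $z_j$ and the node values. This proves the claim.

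Now $z_j$ is either a root or a child of an element with more than $2^j$ descendants. The descendant counts sum to at most $hn(j+1)$. Hence $z_j$ takes at most
$$|U_j|+(\Delta+1)\,hn(j+1)\,2^{-j}$$
values as the source varies. An estimator can be correct for at most one source per value. From the end of stage $j$ onward, therefore,
$$P_D\le C\Delta D(\log n)^2\,2^{-j}.$$
This bound is trivial for $j=0$.

By the end of stage $j+1$, at most $2^{j+2}+1$ elements have been expanded. Each infects at most $(\Delta+1)^2M_{j+1}$ nodes, so $\mathbb EN_T\le C\Delta^24^j\log n$ during that stage. After stage $J$, we have $N_T\le n\le4^J$. These estimates prove (b). ∎

### E. Proofs of Theorems IV.1 and V.1

Let $F$ be the set of spies, and let $\mu_p$ be the law that includes every node independently with probability $p$. By (3),
$$\mathbb P(X=x,\phi,F)=\frac{\kappa\,2^{-H}}{1-p}\;\omega_{\phi(x)}\,\Pi(\phi)\,\mu_p(F)\,\mathbf 1\{\phi(x)\notin F\}. \tag{11}$$

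Call a block $B$ *clean* if $\phi(\mathcal T_B)$ contains no spy. The block $\{X\}$ is always clean. Let $\phi^B$ be the restriction of $\phi$ to the top of $B$ and the vertices outside $\mathcal T_B$.

If $X\in B$ and $B$ is clean, the spies see no token inside $\mathcal T_B$. By (F1), the remaining token traffic is determined by $B$ and $\phi^B$. So is the flood, which depends only on the image of the root of $\mathcal T$. Hence the spies' observation is determined by $(B,\phi^B,F)$.

For a $j$-block $B$ with $j<H$, let $B^+$ be the $(j+1)$-block containing it. Let $E_B$ be the event that $\phi(\mathcal T_{B^+}\setminus\mathcal T_B)$ contains a spy. Since $|\mathcal T_{B^+}|\le L2^{j+2}$, for every $\phi$ we have
$$\mu_p(E_B)\le\min\{1,\ pL2^{j+2}\}. \tag{12}$$
For $j=H$, let $E_B$ be the sure event.

**Spies alone.** Let $Z$ be the largest clean block containing $X$, and fix a $j$-block $B$. On $\{Z=B\}$, the event $E_B$ holds, and the estimate is a function $\hat v_B$ of $(\phi^B,F)$. By (11),
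$$\mathbb P(\hat v=v^*,\,Z=B)\le2\kappa\,2^{-H}\,\mathbb E_{\Pi\otimes\mu_p}\big[\mathbf 1_{E_B}\,\ell_B(\hat v_B)\big].$$

The event $E_B$ is also determined by $(\phi^B,F)$. Given this pair, the Markov property and (2) bound the mean of $\ell_B(\hat v_B)$ by $2^j(1/n+4^{-j})$. Summing over blocks and using (12),
$$P_D\le2\kappa\Big(\frac{H+1}n+4^{-H}+\sum_{j\ge0}4pL\,2^{-j}\Big)\le16\kappa Lp+C\kappa\frac{\log n}n .$$
This proves Theorem IV.1.

**Spies and snapshot.** Put $k=\min\{H,\lfloor T/(2L)\rfloor\}$. By (F1), the snapshot and all later packets are determined by $\phi$ and $B_k(X)$. Let $Z$ now be the largest clean block of level at most $k$ that contains $X$. The entire observation is determined by $(\phi,F,Z)$, so we reveal this triple.

A block $B$ of level $j<k$ can equal $Z$ only if $E_B$ holds. Equations (11) and (12), with Lemma VII.2(b), give
$$P_D\le2\kappa\Big(2^{-k}R_{0,k}+\sum_{j<k}R_{0,j}\min\{2^{-j},4pL\}\Big)\le C\kappa\Big(\frac{k+1}{2^k}+Lp\log^2\frac1p\Big).$$

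Finally, $N_T\le6L2^k$. This follows from (F2) when $k<H$, and from $n\le2^H$ when $k=H$. The function $(1+\ln y)/y$ decreases for $y\ge1$, so
$$\frac{k+1}{2^k}\le CL\,\frac{\log(2\,\mathbb EN_T)}{\mathbb EN_T}.$$
This proves Theorem V.1. ∎
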